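\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of Nonminimizing Attraction\\
for Stochastic Subgradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short elementary proof of a theorem of \citet{Li2026}: on a
Lipschitz, coercive, semialgebraic function in the plane, subgradient
iterates with arbitrary noise of a prescribed size can converge to a
nonminimizing Clarke critical point, for open sets of initial points and
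linear tilts. Our objective is a multiple of
\[
 \min\bigl\{\,5\|\bm{x}\|+3|x_1|-4x_2,\ \ 15|x_1|+|x_2-1|-1\,\bigr\}.
\]
The attraction follows from expanding one square, and the failure of limiting
criticality follows from the subgradient inequality for convex functions. The
proof needs no return map, no compactness argument, and no modification at
infinity, and every constant is explicit. The same function also gives Li's
second theorem: from the same initial points, the subgradient flow converges
to a strict minimizer.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In smooth optimization, noise that acts in all directions keeps the stochastic
gradient method from converging to an unstable critical point
\citep{Pemantle1990,Benaim1999}. After a generic linear tilt of the objective,
local minimizers are then the only possible limits.

Part of this picture survives without smoothness. For locally Lipschitz
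semialgebraic objectives, \citet{DDKL2020} prove that bounded stochastic
subgradient iterates almost surely accumulate only at Clarke critical points.
Generic convergence to local minimizers is due to \citet*{BHS2024} under weak
convexity, and to \citet*{DDJ2026} under subdifferential regularity. Both
groups raised the question of whether such a hypothesis is needed.
\citet{Li2026} and, independently, \citet{LiHu2026} showed that it is. In
their examples, the iterates approach a nonminimizing point for an open set of
tilts, whatever the bounded noise does.

We give a simpler proof of the main theorem of \citet{Li2026}, in its full
strength. The objective is a multiple of $F:=\min\{G,H\}$, where
\begin{equation}\label{eq:GH}
 G(\bm{x}):=5\|\bm{x}\|+3|x_1|-4x_2,
 \qquad
 H(\bm{x}):=15|x_1|+|x_2-1|-1 .
\end{equation}
The graphs of $G$ and $H$ are two convex cones. The first has its vertex at
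the origin, and the side of the second passes through that vertex. The
iterates only ever see $G$, so they converge to its minimizer, although $F$
can be decreased from there by following $H$.

Two observations make the proof short. The first concerns the iterates
divided by the stepsize. A gradient step on a positively homogeneous function
preserves distances along each ray, so a single step cannot contract a ball
around a periodic point. The known proofs follow the iterates through a whole
period. We measure the distance to a \emph{circle} instead, and this distance
shrinks at every step. Indeed, a unit gradient step on $G$ has the form
\[
 \bm{z}\longmapsto\bm{q}+(\|\bm{z}\|-5)\,\frac{\bm{z}}{\|\bm{z}\|},
 \qquad \bm{q}=(\pm3,4).
\]
Since $\|\bm{q}\|=5$, the triangle inequality shows that a point near the
circle of radius $5$, but not on it, moves strictly closer to it unless
$\bm{z}$ is parallel to $\bm{q}$. This gives one set that is invariant under
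one step, with room to spare for the noise.

The second observation is that $G$ and $H$ both grow at least at unit rate
away from their minimizers. This makes $F$ coercive as it stands. It also
bounds all limiting subgradients of $F$ at the origin away from zero, without
computing any of them.

\paragraph{Closest work.}
Dividing by the stepsize, and letting the rescaled iterates jump between a few
directions, is the common idea of \citet{Li2026} and \citet{LiHu2026}. Li
proves a stability criterion for cycles, applies it to a four-cycle of a
trigonometric profile by computing Hessians, and bounds the gradient of the
profile from below by cases. Li and Hu use
$\|\bm{x}\|-\min\{x_1,x_2\}-2\max\{0,-x_1-x_2\}$. They keep the even and odd
rescaled iterates in two balls of different radii (their Lemma~2.2) and
analyze the subdifferentials in their Lemmas~B.2--B.4. Both papers then add a
radial penalty to obtain coercivity and check that the iterates do not meet it.

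Our $G$ is modeled on the part $\|\bm{x}\|-\min\{x_1,x_2\}$ of the function of
Li and Hu, with the points $(\pm3,4)$ replacing the coordinate vectors. From
Li we take the scaling that handles an arbitrary noise bound, and the idea of
placing the descent directions between the directions visited by the iterates.
That placement also sends the subgradient flow to a minimizer, whereas in the
example of Li and Hu the flow can stop at the origin
\citep[Remark~4.3]{Li2026}. What we add is the one-step invariant set and the
use of a second sharp convex function. No result of either paper is used below.

\section{Preliminaries and Main Results}\label{sec:main-results}

\subsection{Preliminaries}

Bold letters denote vectors, and $x_1,x_2$ are the coordinates of $\bm{x}$.
The norm is Euclidean, with open balls $\mathbb B_r(\bm{x})$ and closed balls
$\overline{\mathbb B}_r(\bm{x})$.

Let $h$ be locally Lipschitz. The Fr\'echet subdifferential
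$\widehat\partial h(\bm{x})$ consists of all $\bm{w}$ such that
\[
 h(\bm{y})\ge h(\bm{x})+\langle\bm{w},\bm{y}-\bm{x}\rangle
 +o(\|\bm{y}-\bm{x}\|)\qquad\text{as }\bm{y}\to\bm{x}.
\]
The limiting subdifferential $\partial h(\bm{x})$ consists of all limits of
vectors $\bm{w}_n\in\widehat\partial h(\bm{x}_n)$ with $\bm{x}_n\to\bm{x}$,
and the Clarke subdifferential $\partial_Ch(\bm{x})$ is its convex hull. Each
notion of criticality asks that the corresponding set contain $\bm{0}$.

We use only the basic properties of these sets
\citep[Chapter~8]{RW1998}. They all reduce to the gradient where $h$ is $C^1$,
and to the subdifferential of convex analysis when $h$ is convex. Replacing
$h$ by $Mh-\langle\bm{v},\cdot\rangle$, with $M>0$, transforms each of them by
$\bm{w}\mapsto M\bm{w}-\bm{v}$. Local minimizers are critical in all three
senses.

\subsection{Main results}

Write $f_{\bm{v}}:=f-\langle\bm{v},\cdot\rangle$, and let $\bm{g}$ be any
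selection of $\partial_Cf$. The subgradient method for $f_{\bm{v}}$, with
stepsizes $\alpha_k$ and perturbations $\bm{\nu}_k$, is
\begin{equation}\label{eq:update}
 \bm{x}_{k+1}=\bm{x}_k-\alpha_k\bigl(\bm{g}(\bm{x}_k)-\bm{v}\bigr)
 +\alpha_k\bm{\nu}_k .
\end{equation}
The following is Theorem~2.1 of \citet{Li2026}, where it is stated for
$\gamma\in(\frac12,1]$.

\begin{theorem}\label{thm:main}
Let $r>0$ and $\gamma\in(0,1]$. One can find a globally Lipschitz, coercive,
semialgebraic $f\colon\R^2\to\R$, nonempty open sets $U,V\subset\R^2$, and
constants $K,c,C,\kappa>0$ with the following properties for all
$\bm{v}\in V$.
\begin{enumerate}
\item[(i)] If $\alpha_k=(K+k)^{-\gamma}$, $\bm{x}_0\in U$, and
$\sup_k\|\bm{\nu}_k\|\le r$, then $f$ is $C^\infty$ near each iterate
$\bm{x}_k$ of~\eqref{eq:update}, and
\[
 c\alpha_k\le\|\bm{x}_k\|\le C\alpha_k\to0,
 \qquad \|\nabla f_{\bm{v}}(\bm{x}_k)\|\ge\kappa .
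\]
\item[(ii)] The function $f_{\bm{v}}$ is coercive,
$\bm{0}\in\partial_Cf_{\bm{v}}(\bm{0})$, and
$\operatorname{dist}(\bm{0},\partial f_{\bm{v}}(\bm{0}))\ge\kappa$. Thus the
limit in~(i) is Clarke critical, is not limiting critical, and is not a local
minimizer.
\end{enumerate}
\end{theorem}

With $F=\min\{G,H\}$ as in~\eqref{eq:GH} and $M:=10(r+1)$, we will take
\begin{equation}\label{eq:data}
 \begin{gathered}
 f:=MF,\qquad U:=M\alpha_0\,\mathbb B_{1/2}\bigl((3,4)\bigr),\qquad
 V:=\mathbb B_1(\bm{0}),\\
 K:=40,\qquad c:=4M,\qquad C:=6M,\qquad \kappa:=M-1 .
 \end{gathered}
\end{equation}
Applying the theorem to each sample path gives the stochastic statement.

\begin{corollary}\label{cor:stochastic}
Let the $\bm{\nu}_k$ be independent and uniform on $\mathbb B_r(\bm{0})$. For
all $\bm{x}_0\in U$ and all $\bm{v}$ in the set $V$, which has positive
measure, the iterates converge almost surely to a point that is not a local
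minimizer of $f_{\bm{v}}$.
\end{corollary}

The simpler example also retains the separation between discrete and
continuous time, which is Theorem~2.3 of \citet{Li2026}. Put $\bm{e}:=(0,1)$.

\begin{theorem}\label{thm:flow}
With the choices~\eqref{eq:data}, let $\bm{v}\in V$ and $\bm{x}_0\in U$.
Exactly one absolutely continuous curve on $[0,\infty)$ satisfies
$\bm{x}(0)=\bm{x}_0$ and $\dot{\bm{x}}\in-\partial_Cf_{\bm{v}}(\bm{x})$ almost
everywhere. It never meets the origin, and after a finite time it rests at
$\bm{e}$, the unique global minimizer of $f_{\bm{v}}$.
\end{theorem}

\paragraph{Proof overview.}
Section~\ref{sec:invariance} exhibits a set that perturbed gradient steps on
$G$ cannot leave. Section~\ref{sec:objective} shows that $F=G$ near every ray
through this set, and treats the origin. Theorem~\ref{thm:main} follows by
induction in Section~\ref{sec:scaling}. Section~\ref{sec:flow} is needed only
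for Theorem~\ref{thm:flow}.

\section{Invariance for the Rescaled Iteration}\label{sec:invariance}

On $\{x_1\ne0\}$, the function $G$ is $C^\infty$, with gradient
\begin{equation}\label{eq:gradient}
 \nabla G(\bm{x})=5\frac{\bm{x}}{\|\bm{x}\|}-\bm{q}(\bm{x}),
 \qquad \bm{q}(\bm{x}):=(-3\operatorname{sgn}x_1,\,4),
\end{equation}
which depends only on the direction of $\bm{x}$. Define
\[
 W:=\{\bm{x}:x_1\ne0,\ 0\le x_2\le3|x_1|\},
 \qquad
 S:=\{\bm{z}\in W:4\le\|\bm{z}\|\le6\};
\]
see Figure~\ref{fig:trap}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.62,font=\small]
 \filldraw[fill=blue!12,draw=blue!60!black]
   (0:4) -- (0:6) arc (0:71.565:6) -- (71.565:4) arc (71.565:0:4) -- cycle;
 \filldraw[fill=blue!12,draw=blue!60!black]
   (180:4) -- (180:6) arc (180:108.435:6) -- (108.435:4)
   arc (108.435:180:4) -- cycle;
 \fill[orange!45] (0,0) -- (0.42,6.3) -- (-0.42,6.3) -- cycle;
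 \draw[black!50] (-6.6,0) -- (6.6,0);
 \draw[dashed,black!60] (0:5) arc (0:180:5);
 \draw (3,4) circle (1);
 \draw (-3,4) circle (1);
 \fill (3,4) circle (2pt);
 \fill (-3,4) circle (2pt) node[below] {$\bm{q}$};
 \fill (4.751,3.327) circle (2pt) node[below] {$\bm{z}$};
 \draw (-3,4) -- (-2.345,4.459);
 \draw[->,thick] (4.751,3.327) -- (-2.345,4.459);
 \fill (0,0) circle (2pt) node[below] {$\bm{0}$};
 \node at (5.4,1) {$S$};
 \node at (-5.4,1) {$S$};
\end{tikzpicture}
\caption{A unit gradient step on $G$ sends $\bm{z}\in S$ into the unit disk
around $\bm{q}=\bm{q}(\bm{z})$. The offset from $\bm{q}$ is parallel to
$\bm{z}$, so the new point stays clear of both boundary circles. The step
jumps over the narrow cone of descent directions of $F$ at the origin.}
\label{fig:trap}
\end{figure}

\begin{proposition}\label{prop:invariance}
If $\bm{z}\in S$, then
$\overline{\mathbb B}_{1/4}\bigl(\bm{z}-\nabla G(\bm{z})\bigr)\subseteq S$.
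\end{proposition}

\begin{proof}
Write $\bm{z}=(5+t)\bm{u}$ with $\|\bm{u}\|=1$ and $|t|\le1$, and let
$\bm{q}:=\bm{q}(\bm{z})$. By~\eqref{eq:gradient},
$\bm{z}-\nabla G(\bm{z})=\bm{q}+t\bm{u}$. Since $0\le u_2\le3|u_1|$, the
number $\langle\bm{q},\bm{u}\rangle=4u_2-3|u_1|$ lies between $-3|u_1|$ and
$3u_2$, hence in $[-3,3]$. Therefore
\[
 \|\bm{q}+t\bm{u}\|^2=25+2t\langle\bm{q},\bm{u}\rangle+t^2
 \in[19,32]\subset\bigl[(4+\tfrac14)^2,(6-\tfrac14)^2\bigr].
\]
So any $\bm{y}$ within $\frac14$ of $\bm{q}+t\bm{u}$ has
$4\le\|\bm{y}\|\le6$. It is also within $\frac54$ of $\bm{q}=(\pm3,4)$, which
gives $0\le y_2\le\frac{21}4=3\cdot\frac74\le3|y_1|$.
\end{proof}

\section{A minimum of two convex functions}\label{sec:example}

\subsection{Geometry of the objective}\label{sec:objective}

The functions $G$ and $H$ are convex, globally Lipschitz, and semialgebraic,
and $F=\min\{G,H\}$ inherits the last two properties. From~\eqref{eq:GH} we
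read off $G(\bm{0})=H(\bm{0})=0$, $H(\bm{e})=-1$, and
\begin{equation}\label{eq:sharp}
 G(\bm{x})-G(\bm{0})\ge\|\bm{x}\|,
 \qquad
 H(\bm{x})-H(\bm{e})\ge\|\bm{x}-\bm{e}\| .
\end{equation}
In particular, $F(\bm{x})\ge\|\bm{x}\|-2$. Part~(iii) below applies to each
piece the standard argument that a sharp minimum forces large subgradients
elsewhere.

\begin{proposition}\label{prop:geometry}
The function $F$ has the following properties.
\begin{enumerate}
\item[(i)] $F=G$ in a neighborhood of each point of $W$.
\item[(ii)] $\mathbb B_{1/2}(\bm{0})\subseteq\partial_CF(\bm{0})$.
\item[(iii)] If $\bm{x}\ne\bm{e}$ and $\bm{w}\in\partial F(\bm{x})$, then
$\|\bm{w}\|\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(i)} On $W$ we have $\|\bm{x}\|\le|x_1|+x_2$ and $2x_2<7|x_1|$, so
\[
 G(\bm{x})\le8|x_1|+x_2<15|x_1|-x_2\le H(\bm{x}).
\]

\emph{(ii)} The rays through $(\pm1,0)$ and $(\pm5,12)$ lie in $W$. By~(i)
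and~\eqref{eq:gradient}, the gradient of $F$ along them equals $(\pm8,-4)$ and
$(\pm\frac{64}{13},\frac8{13})$. These four vectors therefore belong to
$\partial F(\bm{0})$, and their convex hull contains
$[-4,4]\times[-4,\frac12]$.

\emph{(iii)} It suffices to treat $\bm{w}\in\widehat\partial F(\bm{x})$ and
then take limits. Let $(h,\bm{m}):=(H,\bm{e})$ if $H(\bm{x})\le G(\bm{x})$,
and $(h,\bm{m}):=(G,\bm{0})$ otherwise. The origin falls in the first case, so
$\bm{x}\ne\bm{m}$ in both. Since $h\ge F$ with equality at $\bm{x}$, we have
$\bm{w}\in\widehat\partial h(\bm{x})$. Now~\eqref{eq:sharp} and the convexity
of $h$ give
\[
 \|\bm{x}-\bm{m}\|\le h(\bm{x})-h(\bm{m})
 \le\langle\bm{w},\bm{x}-\bm{m}\rangle
 \le\|\bm{w}\|\,\|\bm{x}-\bm{m}\| .\qedhere
\]
\end{proof}

\subsection{Scaling}\label{sec:scaling}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Make the choices~\eqref{eq:data}, and let $\|\bm{v}\|<1$. The function $f$ is
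globally Lipschitz and semialgebraic. The bound
$f_{\bm{v}}(\bm{x})\ge(M-1)\|\bm{x}\|-2M$ gives coercivity of $f_{\bm{v}}$,
and of $f=f_{\bm{0}}$. Since $\|\bm{v}/M\|<\frac12$,
Proposition~\ref{prop:geometry}(ii) gives
$\bm{0}\in\partial_Cf_{\bm{v}}(\bm{0})$, and
Proposition~\ref{prop:geometry}(iii) gives
\begin{equation}\label{eq:slope}
 \operatorname{dist}\bigl(\bm{0},\partial f_{\bm{v}}(\bm{x})\bigr)
 \ge M-1=\kappa\qquad(\bm{x}\ne\bm{e}).
\end{equation}
This proves part~(ii).

For part~(i), we show by induction that $\bm{z}_k:=\bm{x}_k/(M\alpha_k)$ lies
in $S$. First, $\bm{z}_0\in\mathbb B_{1/2}((3,4))\subset S$. Suppose that
$\bm{z}_k\in S$. Then $\bm{x}_k\in W$, so $f=MG$ is $C^\infty$ near $\bm{x}_k$
and $\bm{g}(\bm{x}_k)=M\nabla G(\bm{z}_k)$. The update~\eqref{eq:update}
becomes
\[
 \bm{z}_{k+1}=\frac{\alpha_k}{\alpha_{k+1}}\,\bm{y},
 \qquad
 \bm{y}:=\bm{z}_k-\nabla G(\bm{z}_k)+\frac{\bm{v}+\bm{\nu}_k}{M}.
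\]
The last term has norm at most $\frac1{10}$, so $\|\bm{y}\|\le6$ by
Proposition~\ref{prop:invariance}. Since
$1\le\alpha_k/\alpha_{k+1}\le1+\frac1{40}$, the point $\bm{z}_{k+1}$ is within
$\frac6{40}+\frac1{10}=\frac14$ of $\bm{z}_k-\nabla G(\bm{z}_k)$. The same
proposition gives $\bm{z}_{k+1}\in S$.

Hence $4M\alpha_k\le\|\bm{x}_k\|\le6M\alpha_k$ for all $k$. As
$\bm{e}\notin W$, the gradient bound follows from~\eqref{eq:slope}.
\end{proof}

\subsection{The subgradient flow}\label{sec:flow}

Unlike the iterates, the flow cannot jump over the vertical axis. We show that
it switches exactly once from $G$ to $H$.

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
The coercive function $f_{\bm{v}}$ attains its minimum, and
by~\eqref{eq:slope} it can do so only at $\bm{e}$. After multiplying time by
$M$, the inclusion reads
\[
 \dot{\bm{x}}\in\bm{w}-\partial_CF(\bm{x}),
 \qquad \bm{w}:=\bm{v}/M,\quad\|\bm{w}\|<\tfrac1{10}.
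\]
Its right side has closed graph and nonempty, convex, uniformly bounded values
\citep[Section~2.1]{Clarke1990}. Any such inclusion has a solution on
$[0,\infty)$ from each initial point \citep[Section~2.1]{AC1984}. Fix a
solution starting at $\bm{x}_0$, and set $D:=G-H$. We have $D(\bm{x}_0)<0$
because $U\subset W$. On the half-axis $A:=\{x_1=0<x_2\}$ we have
$D=x_2+1-|x_2-1|>0$.

The solution starts in the open sector $\Omega:=\{0<x_1<x_2\}$, on which
\[
 \nabla G\in[3,8]\times[-1,1],
 \qquad
 \partial H\subseteq\{15\}\times[-1,1].
\]
As in the proof of Proposition~\ref{prop:geometry}(iii), every Fr\'echet
subgradient of $F$ is a subgradient of $G$ or of $H$. Taking limits and convex
hulls gives $\partial_CF\subseteq[3,15]\times[-1,1]$ on $\Omega$. Thus, almost
everywhere until the solution leaves $\Omega$,
\[
 \dot x_1\le-2,\qquad|\dot x_2|\le2,\qquad
 \frac{\mathrm d}{\mathrm dt}D(\bm{x})\ge7|\dot x_1|-2|\dot x_2|\ge10 .
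\]
By the first two bounds, $x_2-x_1$ does not decrease, and the solution first
leaves $\Omega$ at a finite time $t_1$, at a point of $A$. By the third,
$D(\bm{x}(t))$ vanishes at exactly one time $t_0\in(0,t_1)$.

On the open set $\{D>0\}$ we have $F=H$. While the solution is in this set,
each of $|x_1|$ and $|x_2-1|$ is nonincreasing, and decreases at rate at least
$\frac9{10}$ whenever it is positive. Starting from time $t_1$, this confines
the solution to the segment $[\bm{x}(t_1),\bm{e}]\subset A$. That segment is a
compact subset of $\{D>0\}$, so the solution never leaves $\{D>0\}$. It
therefore avoids the origin, reaches $\bm{e}$ in finite time, and stays there.

It remains to prove uniqueness. We have shown that every solution satisfies
$\dot{\bm{x}}\in\bm{w}-\partial G(\bm{x})$ before the only zero $t_0$ of
$D(\bm{x}(t))$, and $\dot{\bm{x}}\in\bm{w}-\partial H(\bm{x})$ after it.
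Convex subdifferentials are monotone, so the distance between two solutions of
either inclusion is nonincreasing. Two solutions from $\bm{x}_0$ thus agree up
to the earlier of their switching times. Then $D$ vanishes on both, so they
switch together and agree afterwards.
\end{proof}

\section{Closing remarks}\label{sec:closing}

The Euclidean norm is the only ingredient of $F$ that is not piecewise affine,
and some such ingredient is necessary. Suppose that an $f$ with finitely many
affine pieces satisfied Theorem~\ref{thm:main}(i), and fix $\bm{v}$ and
$\bm{x}_0$. Then $\nabla f$ would be locally constant at every possible
iterate. By induction, $\bm{x}_k$ would depend continuously on
$(\bm{\nu}_0,\ldots,\bm{\nu}_{k-1})$, which ranges over a connected set, and so
$\nabla f(\bm{x}_k)$ would not depend on the perturbations. The two constant
sequences $\bm{\nu}_j=\pm(r,0)$ would then produce iterates at distance
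$2r\sum_{j<k}\alpha_j\to\infty$ from each other, a contradiction.

The example of \citet{Li2026} has two further features, outside the two
theorems, that we do not recover. It is smooth on a punctured neighborhood of
the origin, and its flow avoids the origin from almost every initial point
\citep[Remark~4.2]{Li2026}. Finally, the attraction depends on the noise being
bounded: for $\gamma\in(\frac12,1]$ and nondegenerate Gaussian noise,
\citet[Theorem~3.1]{LiHu2026} show that a given point that is not limiting
critical is almost surely not the limit.

\end{document}
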